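# Existence and nonexistence of convex covers on Riemannian manifolds with a pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Li, Li, Liou and Yao for coercive variational inequalities assumes that every ball lies in a compact locally convex set. Nonnegative sectional curvature implies this assumption. We determine which intermediate Ricci conditions $\mathrm{Ric}_k\ge0$ imply it on $n$-manifolds with a pole. For $n\ge3$, only $k=1$ does. If $n\ge4$ and the exponential map at the pole has Jacobian at least $1/e$, exactly those with $k\le n-2$ do. The main example is, for each $n\ge4$ and $\varepsilon>0$, a complete metric of positive Ricci curvature on $\mathbb R^n$ whose exponential map at the origin is a $(1+\varepsilon)$-bi-Lipschitz diffeomorphism. In this metric, no closed locally convex set other than $\mathbb R^n$ contains the unit ball, and every convex function is constant.

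*MSC:* primary 53C20; secondary 53C21, 49J40

*Keywords:* Variational inequalities; Locally convex set; Pole; Intermediate Ricci curvature

## 1. Introduction

A coercive variational inequality is usually solved by cutting the constraint set down to a large compact convex piece. On a Hadamard manifold one can cut with a ball, as in the work of Németh [1]. Li, Li, Liou and Yao [2] extended the theory to locally convex sets with a weak pole in a general Riemannian manifold. Balls are then no longer convex, so their Theorem 4.4 assumes that each ball lies in a compact locally convex set. We call this the convex cover property; see also [3]. They verify it in [2, Proposition 4.5] for Hadamard manifolds and, by the construction of Cheeger and Gromoll [4], for nonnegative sectional curvature. Since a weak pole is already among their hypotheses, it is natural to ask whether a pole allows the curvature condition to be weakened.

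Several failures of convexity under positive Ricci curvature are known. The manifolds of Sha and Yang [5] and Menguy [6] have infinite topological type, and hence no convex exhaustion function. Pan and Wei [7] showed that the Busemann function used in [4] need not be proper. This was recently extended to dimension three [8] and to 2-positive curvature operator [9]. Neither obstruction occurs at a pole: the manifold is diffeomorphic to $\mathbb R^n$, and the Busemann function of the pole is the distance from it. Moreover, a lower Ricci bound and the absence of conjugate points give integral control of the Hessian of the distance; see [10]. In another direction, Amar [11] and Lam [12] constructed compact simple manifolds without convex foliations. Our question concerns complete manifolds with a curvature sign, and requires excluding each large convex set individually.

We answer it in terms of the intermediate Ricci curvatures. In Section 3 we prove that the convex cover property holds if $\mathrm{Ric}_{n-2}\ge0$ and the exponential map at the pole has Jacobian at least $1/e$. Without the Jacobian bound it can fail in every dimension $n\ge3$, even under a condition stronger than 2-positivity of the curvature operator. The main result, Theorem 4.1, shows that for $n\ge4$ it can also fail when $\mathrm{Ric}>0$ and the exponential map is arbitrarily close to an isometry. Corollary 4.1 collects the two resulting thresholds. The case of Ricci curvature with the Jacobian bound in dimension three is left open.

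The construction borrows two ideas. Varying the cross-sections of a slightly concave cone while controlling their volume form is a method of Colding and Naber [13], where the variation is slow. Ours must be fast, so we use oscillations that are trace-free and, to leading order, divergence-free, as for high-frequency gravitational waves [14].

## 2. Preliminaries

Throughout, $(M,g)$ is a smooth, complete, connected Riemannian $n$-manifold, and $\mathbf B(o,R)$ is an open metric ball. Standard facts of Riemannian geometry are taken from [15]. A point $o$ is a *pole* if $\exp_o$ is a diffeomorphism. A function is *convex* if it is convex along every geodesic.

**Definition 2.1.** Let $A\subseteq M$.

(a) $A$ is *strongly convex* if any two of its points are joined by exactly one minimal geodesic of $M$, and this geodesic lies in $A$.

(b) $A$ is *locally convex* if each $x\in A$ is the centre of a ball whose intersection with $A$ is strongly convex.

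(c) $M$ has the *convex cover property* if every ball lies in a compact locally convex set.

**Remark 2.1.** Suppose that $M$ is noncompact and is the only closed locally convex set containing $\mathbf B(o,1)$. Then the convex cover property fails. Also, every convex function is constant. Indeed, such a function is continuous and has locally convex sublevel sets, so one of these is $M$. A convex function on $\mathbb R$ that is bounded above is constant.

**Definition 2.2** (cf. [16]). For $1\le k\le n-1$, we write $\mathrm{Ric}_k\ge0$ if $\sum_{j=1}^k\sec(v,v_j)\ge0$ for all orthonormal $v,v_1,\dots,v_k$.

These conditions weaken as $k$ grows. The case $k=1$ is $\sec\ge0$, and $k=n-1$ is $\mathrm{Ric}\ge0$. Let $\mathcal R_1\le\mathcal R_2$ be the two lowest eigenvalues of the curvature operator. If $\mathcal R_1+\varepsilon\mathcal R_2>0$ for some $\varepsilon\in(0,1]$, then $\mathcal R_1+\mathcal R_2>0$, and so $\mathrm{Ric}_2>0$.

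Suppose that $|\nabla r|=1$. Let $S=\operatorname{Hess}r$ be the shape operator of a level set $\Sigma$, and put $S'=\nabla_{\nabla r}S$. For $X$ tangent to $\Sigma$, the Riccati, Codazzi and Gauss equations give

$$
\begin{aligned}
\mathrm{Ric}(\nabla r,\nabla r)&=-\operatorname{tr}(S'+S^2),\\
\mathrm{Ric}(\nabla r,X)&=(\operatorname{div}_\Sigma S)(X)-X(\operatorname{tr}S),\\
\mathrm{Ric}(X,X)&=\mathrm{Ric}_\Sigma(X,X)-\langle(S'+(\operatorname{tr}S)S)X,X\rangle.
\end{aligned}\tag{2.1}
$$

**Lemma 2.1.** *Let $g$ be a smooth metric on $\mathbb R^n$ and $r=|x|$. Suppose that $g=dr^2+f(r)^2g_{S^{n-1}}$ near the origin $o$, and that $|\nabla r|=1$ away from $o$. Then $g$ is complete, $o$ is a pole and $r=d(o,\cdot)$.*

**Proof.** The integral curves of $\nabla r$ are geodesics along which $r$ grows at unit rate. They continue the radial geodesics from $o$ for all time. The flow maps a small level sphere of $r$ diffeomorphically onto each larger one, so $\exp_o$ is a diffeomorphism. Completeness follows from the Hopf–Rinow theorem. $\square$

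The next lemma is a form of the classical touching principle. We write $A^\circ$ for the topological interior of $A$.

**Lemma 2.2.** *Let $A$ be closed and locally convex, and let $Z=M\setminus A^\circ$. Suppose that $F$ is smooth near $x\in Z$ and that $F|_Z$ has a minimum at $x$. Then $\operatorname{Hess}F(X,X)\ge0$ for every $X\in T_xM$ with $dF(X)=0$.*

**Proof.** Suppose that this fails for $X$, and let $c(s)=\exp_x(sX)$. For small $s\ne0$ we have $F(c(s))<F(x)$, so $c(s)\in A^\circ$. Hence $x\in A$. Fix a small $s>0$ and put $a=c(-s)$. The midpoint map $y\mapsto\exp_a(\frac12\exp_a^{-1}y)$ is a local diffeomorphism at $c(s)$ and sends $c(s)$ to $x$. By local convexity at $x$, it sends a neighbourhood of $c(s)$ into $A$. Thus $x\in A^\circ$, a contradiction. $\square$

We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

## 3. Convex covers and intermediate Ricci curvature

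We first give a sufficient condition that allows negative sectional curvatures when $n\ge4$.

**Theorem 3.1.** *Let $n\ge3$ and $\mathrm{Ric}_{n-2}\ge0$. Suppose that $o$ is a pole and that the Jacobian of $\exp_o$ is at least $1/e$ everywhere. Then $r=d(o,\cdot)$ satisfies*

$$\operatorname{Hess}(r^2/2)\ge c_ng,\qquad c_n=(n-1)e^{-1/(n-1)}-(n-2)>0.$$

*In particular, $M$ has the convex cover property.*

**Proof.** Write the polar volume element along a ray from $o$ as $J(r)^{n-1}$. Since $\mathrm{Ric}\ge0$, the function $J$ is concave and $J(r)\le r$. By hypothesis $J(r)\ge e^{-1/(n-1)}r$ for all $r$, so concavity gives $J'\ge e^{-1/(n-1)}$. Therefore

$$r\operatorname{tr}S=(n-1)rJ'/J\ge(n-1)e^{-1/(n-1)}.$$

Let $X,v_1,\dots,v_{n-2}$ be an orthonormal basis of $(\nabla r)^\perp$, and extend the $v_j$ by parallel transport along the ray. Apply the index lemma to the fields $(s/r)v_j(s)$ and use $\mathrm{Ric}_{n-2}\ge0$. This gives $r\sum_j\langle Sv_j,v_j\rangle\le n-2$, whence $r\langle SX,X\rangle\ge c_n$. The estimate follows because $\operatorname{Hess}(r^2/2)=dr^2+rS$ and $c_n<1$. The closed balls about $o$ are compact sublevel sets of this convex function. $\square$

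Without the bound on the Jacobian, a single negative eigenvalue of the curvature operator can destroy the conclusion, however small it is relative to the others.

**Theorem 3.2.** *Let $n\ge3$ and $0<\varepsilon\le1$. There is a complete metric on $\mathbb R^n$ with a pole $o$ and $\mathcal R_1+\varepsilon\mathcal R_2>0$, in which $\mathbb R^n$ is the only closed locally convex set containing $\mathbf B(o,1)$.*

**Proof.** On the unit sphere $(S^{n-1},g_S)$ put $c=x_1^2+x_2^2$ and $\theta=x_1dx_2-x_2dx_1$, so that $|\theta|^2=c$. Let $\delta=\varepsilon/2$ and $\mu=\operatorname{sech}^2r$. For large $R$ define

$$T_r=g_S-(1+\delta)\chi(r/R-1)\,\theta^2,\qquad h_r=g_S-\mu T_r,\qquad g=dr^2+h_r.$$

For $r\le R$ we have $h_r=\tanh^2r\,g_S$, and the curvature operator has the positive eigenvalues $2\mu$ and $1+\mu$. Lemma 2.1 applies.

For $r\ge R$, the tensors $h_r-g_S$ and $\partial_rh_r$ are $O(\mu)$ together with their derivatives along the sphere, and $\partial_r^2h_r=-4\mu T_r+O(\mu/R)$. The constants depend only on $n$. Consider a bivector $\partial_r\wedge X+\omega$, with $X$ and $\omega$ tangent to the sphere. By the Riccati, Codazzi and Gauss equations, the curvature form on it equals

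$$2\mu T_r(X,X)+O(\mu/R)|X|^2+O(\mu)|X||\omega|+(1+O(\mu))|\omega|^2.$$

For large $R$ this is at least

$$2\mu\big(T_r(X,X)-CR^{-1}|X|^2\big)+\tfrac12|\omega|^2.$$

With respect to $g_S$, one eigenvalue of $T_r$ is at least $-\delta$ and the others equal $1$. After enlarging $C$, the min–max principle gives

$$\mathcal R_1\ge-2\mu(\delta+C/R),\qquad \mathcal R_2\ge2\mu(1-C/R).$$

Hence $\mathcal R_1+\varepsilon\mathcal R_2>0$ if $R$ is large.

Now let $F=r-c$ on $\{r>2R\}$. The Killing field $\xi=x_1\partial_2-x_2\partial_1$ satisfies $dF(\xi)=0$, and

$$|\xi|^2=(1-\mu)c+(1+\delta)\mu c^2,\qquad |\nabla c|^2=\frac{4c(1-c)}{1-\mu}.$$

Since $-2\le\mu'<0$, at each point with $c>0$ we get

$$2\operatorname{Hess}F(\xi,\xi)=\langle\nabla|\xi|^2,\nabla F\rangle\le-c\Big[\delta|\mu'|+\big(4-(1+\delta)|\mu'|\big)(1-c)\Big]<0.$$

At a point with $c=0$, a unit vector $X$ in the $x_1$-direction satisfies $dF(X)=0$ and

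$$\operatorname{Hess}F(X,X)=\frac{\mu}{\sqrt{1-\mu}}-\frac2{1-\mu}<0.$$

If a closed locally convex set $A\ne\mathbb R^n$ contained $\mathbf B(o,3R)$, then $F$ would attain a minimum on $\mathbb R^n\setminus A^\circ$. This contradicts Lemma 2.2. Rescaling the metric completes the proof. $\square$

## 4. Nonexistence results for positive Ricci curvature

Fix $n\ge4$ and $0<\varepsilon\le1/8$. Write the points of $\mathbb R^2\times\mathbb R^{n-2}$ as $(r\cos\rho\;\omega,\ r\sin\rho\;\omega')$, where $\omega\in S^1$, $\omega'\in S^{n-3}$ and $0\le\rho\le\pi/2$. Put $t=\log r$.

We describe the metric on the half $\rho\le\pi/4$, with $(p,m)=(1,n-3)$. On the other half we use the same formulas with $\pi/2-\rho$ in place of $\rho$, the spheres exchanged, and $(p,m)=(n-3,1)$. All constants are chosen to serve both halves. In each case $p,m\ge1$ and $p+m=n-2$. The metric has the form

$$g=dr^2+f(r)^2\Big[e^{2X_1}(d\rho-\beta\,dt)^2+e^{2X_2}\sin^2\!\rho\;g_{S^m}+e^{2X_3}\cos^2\!\rho\;g_{S^p}\Big],\tag{4.1}$$

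where $X_j$ and $\beta$ are functions of $(t,\rho)$, and

$$f(0)=0,\qquad f'(r)=1-\varepsilon+\varepsilon(1+r^2)^{-1/4}.$$

Both $f/r$ and $u:=rf'/f$ lie in $[1-\varepsilon,1]$. The metric $g_0$ given by $X_j=\beta=0$ has positive sectional curvature. There is $c_0>0$ such that, for $t\ge0$ and unit $X\perp\partial_r$,

$$r^2\mathrm{Ric}_{g_0}(\partial_r,\partial_r)=-(n-1)r^2f''/f\ge c_0e^{-t/2},\qquad r^2\mathrm{Ric}_{g_0}(X,X)\ge c_0.\tag{4.2}$$

We first compute the curvature of (4.1). Put

$$\kappa=re^{-X_1}/f,\qquad D=\partial_t+\beta\partial_\rho,\qquad E=\kappa\partial_\rho.$$

The fields $e_0=D/r=\nabla r$ and $e_1=E/r$ are orthonormal. Let $e_2,e_3$ be unit vectors tangent to $S^m,S^p$, respectively. The level spheres of $r$ have principal curvatures $u_j/r$, of multiplicities $1,m,p$, where $u_j=u+a_j$ and

$$a_1=DX_1+\partial_\rho\beta,\qquad a_2=DX_2+\beta\cot\rho,\qquad a_3=DX_3-\beta\tan\rho.\tag{4.3}$$

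The corresponding subspaces are parallel along $e_0$. For any triple $a$ write $\operatorname{tr}a=a_1+ma_2+pa_3$ and $|a|^2=|a_1|^2+m|a_2|^2+p|a_3|^2$. Set

$$P_2=\cot\rho+\partial_\rho X_2,\qquad P_3=-\tan\rho+\partial_\rho X_3.$$

Let $f^2h$ be the induced metric on a level sphere, and let $\mathrm{Ric}^h_j$ be the Ricci eigenvalues of $h$. By (2.1), the quantities $R_{jl}=r^2\mathrm{Ric}(e_j,e_l)$ are

$$
\begin{aligned}
R_{00}&=-(n-1)r^2f''/f-D\operatorname{tr}a-(2u-1)\operatorname{tr}a-|a|^2,\\
R_{jj}&=(r/f)^2\mathrm{Ric}^h_j-Du_j+u_j-u_j(u_1+mu_2+pu_3)\quad(j\ge1),\\
R_{01}&=-\kappa Q,
\end{aligned}\tag{4.4}
$$

where

$$Q=m\big(\partial_\rho a_2+(a_2-a_1)P_2\big)+p\big(\partial_\rho a_3+(a_3-a_1)P_3\big).$$

The other off-diagonal entries vanish by symmetry. We shall compare $Q$ with the linear expression

$$Q_0(a)=m\big(\partial_\rho a_2+(a_2-a_1)/\rho\big)+p\,\partial_\rho a_3.$$

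The perturbation has three parts. An oscillation $\varphi_j$ creates a concave direction on every large sphere. Two functions $W,U$ supply enough tangential curvature to absorb it. The drift $\beta$ compensates for the term $-|a|^2$ in $R_{00}$.

Choose a smooth complex function $B_1$, compactly supported in $(1,2)$, with $(y^{m+1}B_1)'=-4p\,y^me^{4\pi iy}$ on $[5/4,7/4]$. Define

$$B_2=B_1+yB_1'/m,\qquad B_3=-\big((m+1)B_1+yB_1'\big)/p.$$

Then $B_3=4e^{4\pi iy}$ on $[5/4,7/4]$, and

$$\operatorname{tr}B=0,\qquad m\big(B_2'+(B_2-B_1)/y\big)+pB_3'=0.\tag{4.5}$$

Let $\psi(\rho)=1-\chi(4\rho-1)$ and $C_1=1+\max|\psi'|$. Fix $N\ge6\max|B|^2$ and $K=72C_1N/\varepsilon$. Take a smooth nondecreasing $\zeta$ with $\zeta=0$ on $[0,1/2]$, $\zeta'=1$ on $[1,2]$ and $\zeta=2$ on $[3,\infty)$. Put

$$z(y)=\frac NK\zeta(y)\,y^{-1/(2K)},\qquad v(y)=\int_0^1z(sy)s^m\,ds.$$

Since $z(sy)\le s^{-1/2}z(y)$ for $0<s\le1$, we have

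$$(m+1)v+yv'=z,\qquad 0\le mv\le z\le1/24.\tag{4.6}$$

For parameters $\delta,\eta\in(0,1/8)$, set

$$\lambda=\eta e^{-Kt},\quad y=\rho/\lambda,\quad \sigma=\sqrt{\rho^2+\lambda^2},\quad \tau=\lambda^{-3/4},\quad L=\delta\chi(t)^2\sigma^{-3/2},$$

$$W=n\rho^2L,\qquad U=-\sigma^2L,\qquad \varphi_j=\frac{4\chi(t-2)}{3K\tau}\operatorname{Im}\big(B_j(y)e^{i\tau}\big).$$

The functions in (4.1) are

$$X_1=\psi W+\varphi_1,\quad X_2=\varphi_2,\quad X_3=\psi U+\varphi_3,\quad \beta=-\chi(t-1)\,\psi\,\rho\,v(y).\tag{4.7}$$

They vanish for $t\le0$ and for $\rho\ge1/2$, so the two halves fit together. Near $\rho=0$ we have $\beta=\varphi_j=0$, while $U$ and $W/\rho^2$ are smooth in $(t,\rho^2)$. Thus $g$ is a smooth metric on $\mathbb R^n$.

We take first $\delta$ and then $\eta$ sufficiently small. All estimates are uniform on $\{t\ge0,\ \rho\le1/2\}$. Constants in $O(\cdot)$ depend only on $n$ and $\varepsilon$, and $o(1)$ refers to $\eta\to0$ with $\delta$ fixed. For example, $X_j=O(\delta)+o(1)$. The weight $w=(\lambda/\sigma)^{1/(2K)}\le1$ satisfies

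$$\sigma^{1/2}w\le\lambda^{1/(2K)}=o(1)\,e^{-t/2}.\tag{4.8}$$

**Proposition 4.1.** *The metric $g$ is complete, the origin $o$ is a pole, and all singular values of $d\exp_o$ lie in $[(1-\varepsilon)e^{-\varepsilon},e^\varepsilon]$.*

**Proof.** The first two assertions follow from Lemma 2.1. Along a ray with $\rho>0$, the singular values are $1$ and $(f/r)\exp\int a_j\,dt$, the integral starting at $t=0$. By (4.6), each of $|\partial_\rho\beta|$, $|\beta\cot\rho|$ and $|\beta\tan\rho|$ is at most $C_1z$. Also $D\log y=K+\beta/\rho\ge K/2$. Hence, along the ray,

$$\int z\,dt\le\frac2K\int_{1/2}^\infty z(y)\frac{dy}y\le\frac{12N}K.$$

By (4.3), $\left|\int a_j\,dt\right|\le|X_j|+\varepsilon/6\le\varepsilon$. The rays with $\rho=0$ follow by continuity. $\square$

To estimate the curvature, write $a=\alpha+d+s$ on $\{t\ge1,\ \rho\le1/4\}$, where

$$\alpha_j=\chi(t-2)\operatorname{Re}\big(B_j(y)e^{i\tau}\big),\qquad d=(\partial_\rho\beta,\ \beta/\rho,\ 0).$$

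By (4.5), (4.6) and direct differentiation,

$$
\begin{gathered}
Q_0(\alpha)=Q_0(d)=0,\qquad \operatorname{tr}\alpha=0,\\
\operatorname{tr}d=-\chi(t-1)z,\qquad |d|^2\le2\chi(t-1)^2z^2.
\end{gathered}\tag{4.9}
$$

**Lemma 4.1.** *For $t\ge1$ and $0<\rho\le1/4$, the following estimates hold.*

(i) $|s|+|D\operatorname{tr}s|=O(\sigma^{1/2}w)$.

(ii) $|a|=O(w)$ *and* $|a|+|Da|=o(1)L$.

(iii) $Q=O(\sigma^{-1/2}w)$.

**Proof.** We have $s=\bar s+\tilde s$, where $\tilde s_j=D\varphi_j-\alpha_j$ and

$$\bar s=\big(DW,\ \ \beta(\cot\rho-1/\rho),\ \ DU-\beta\tan\rho\big).$$

The definitions give

$$\beta/\rho=O(w),\qquad \partial_tU=O(\lambda^2\sigma^{-3/2}),\qquad \rho^{-2}\partial_tW=O(\lambda^2\sigma^{-7/2}).$$

These bounds persist when $\partial_t$ and $\sigma\partial_\rho$ are applied, up to twice, to the left sides. Therefore

$$|\bar s|+|D\bar s|+\sigma|\partial_\rho\bar s|=O(\sigma^{1/2}w),\qquad |\bar s_1|+|\bar s_2|=O(\rho^2\sigma^{-3/2}w),$$

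and $|d|+|Dd|=O(w)$.

The terms $\alpha$ and $\tilde s$ are supported in $1<y<2$. There $\rho,\sigma,\lambda$ are comparable, and $w$ is bounded away from zero. Since $D\tau=3K\tau/4$, differentiating the factor $e^{i\tau}$ in $\varphi_j$ produces exactly $\alpha_j$. It follows that

$$|\tilde s|+\sigma|\partial_\rho\tilde s|=O(\lambda^{3/4}),\qquad |D\tilde s|=O(1),\qquad |D\alpha|=O(\lambda^{-3/4}).$$

Moreover, $\operatorname{tr}\tilde s=0$ by (4.5). This proves (i). Assertion (ii) follows using (4.8) and $L=\delta\sigma^{-3/2}$.

Finally, (4.9) gives $Q_0(a)=Q_0(s)=O(\sigma^{-1/2}w)$. Since $|P_2-1/\rho|+|P_3|=O(\sigma^{-1/2})$ and $|a|=O(w)$, the difference $Q-Q_0(a)$ has the same bound. $\square$

**Proposition 4.2.** *The metric $g$ has positive Ricci curvature.*

**Proof.** Put $\widehat L=L$ for $\rho\le1/4$ and $\widehat L=0$ otherwise. We show that, for $t\ge0$ and $0<\rho\le1/2$,

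$$
\begin{gathered}
R_{00}\ge\tfrac12c_0e^{-t/2},\qquad R_{jj}\ge\tfrac12c_0+\tfrac18\widehat L\quad(j\ge1),\\
Q^2\le\big(O(\delta)+o(1)\big)e^{-t/2}(1+\widehat L).
\end{gathered}\tag{4.10}
$$

For small parameters these bounds give $R_{01}^2\le R_{00}R_{11}/4$. Hence $r^2\mathrm{Ric}\ge\frac14c_0e^{-t/2}g$, which extends to $\rho=0$ by continuity. Elsewhere $g=g_0$.

We begin with $h$. Put $f_2=e^{X_2}\sin\rho$ and $f_3=e^{X_3}\cos\rho$. For $j=2,3$, its sectional curvatures are

$$\sec_{1j}=-e^{-2X_1}\big(\partial_\rho P_j+P_j^2-P_j\partial_\rho X_1\big),$$

$$\sec_{23}=-e^{-2X_1}P_2P_3,\qquad \sec_{jj}=f_j^{-2}-e^{-2X_1}P_j^2.$$

Here $\sec_{jj}$ refers to planes tangent to one sphere factor. Differentiation gives

$$\tfrac n2\rho L\le\partial_\rho W\le2n\rho L,\qquad \partial_\rho U=-\tfrac12\rho L,\qquad -\tfrac12L\le\partial_\rho^2U\le\tfrac14L.\tag{4.11}$$

Let $\rho\le1/4$, and omit the $\varphi_j$ for the moment. Since $\sigma^2L\le\delta$, we obtain, up to errors $O(\delta)(1+L)$,

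$$\sec_{12}\ge1+\tfrac n2L,\qquad \sec_{13}\ge1-\tfrac14L,\qquad \sec_{23}\ge1+\tfrac12L,\qquad \sec_{jj}\ge1.$$

We have $\partial_\rho^l\varphi_j=O(\lambda^{3/4-l})$ for $l\le2$. Restoring the $\varphi_j$ therefore changes these curvatures by $O(\lambda^{-5/4})=o(1)L$ on their support. The Ricci eigenvalues are

$$
\begin{aligned}
\mathrm{Ric}^h_1&=m\sec_{12}+p\sec_{13},\\
\mathrm{Ric}^h_2&=\sec_{12}+(m-1)\sec_{22}+p\sec_{23},\\
\mathrm{Ric}^h_3&=\sec_{13}+m\sec_{23}+(p-1)\sec_{33}.
\end{aligned}
$$

As $m\ge1$, each is at least $n-2+L/4-(O(\delta)+o(1))(1+L)$. For $\rho\ge1/4$, the metric $h$ is $O(\delta)$-close in $C^2$ to the round metric. Thus (4.2) and (4.4) give

$$R_{jj}\ge c_0+\tfrac14\widehat L-\big(O(\delta)+o(1)\big)(1+\widehat L)-O(|a|+|a|^2+|Da|).\tag{4.12}$$

*Case 1: $0\le t\le1$.* Here $\beta=\varphi_j=0$ and $a=(\psi\partial_tW,0,\psi\partial_tU)$. Since $L$ contains the square of $\chi(t)$,

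$$|a|+\sigma|\partial_\rho a|+\sigma|a_1|/\rho=O(\delta\chi(t)\sigma^{1/2}),\qquad |Da|=O(\delta).$$

Hence $Q^2=O(\delta^2\chi(t)^2\sigma^{-1})=O(\delta)(1+\widehat L)$. Now (4.10) follows from (4.2), (4.4) and (4.12).

*Case 2: $t\ge1$ and $\rho>1/4$.* Here $a$, $Da$, $\partial_\rho a$ and $Q$ are $O(w)=o(1)e^{-t/2}$, and (4.10) follows in the same way.

*Case 3: $t\ge1$ and $\rho\le1/4$.* The bound for $R_{jj}$ follows from (4.12) and Lemma 4.1(ii). By Lemma 4.1(iii) and (4.8),

$$Q^2=O(\sigma^{1/2}w)\,\sigma^{-3/2}=o(1)e^{-t/2}L.$$

It remains to bound $R_{00}$. Write $\chi_1=\chi(t-1)$, and let $I$ be the indicator function of $\{1\le y\le2\}$. Since $\chi_1$ is nondecreasing,

$$D(\chi_1z)\ge\chi_1\Big(1-\frac{\chi_1v}K\Big)\Big(Ny^{1-1/(2K)}\zeta'-\frac z2\Big)\ge\chi_1\Big(\frac N2I-\frac z2\Big).$$

We also have $2u-1\ge3/4$ and $3|\alpha|^2\le\chi_1NI/2$. Use $|a|^2\le3(|\alpha|^2+|d|^2+|s|^2)$ in (4.4), together with (4.9) and Lemma 4.1(i). This gives

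$$R_{00}\ge c_0e^{-t/2}+\chi_1\big(z/4-6z^2\big)-O(\sigma^{1/2}w).$$

The middle term is nonnegative by (4.6), and the last is $o(1)e^{-t/2}$ by (4.8). $\square$

**Proposition 4.3.** *The only closed locally convex subset of $(\mathbb R^n,g)$ containing $\mathbf B(o,e^4)$ is $\mathbb R^n$.*

**Proof.** Suppose that $A$ is another such set. Then $Z=\mathbb R^n\setminus A^\circ$ is a nonempty closed subset of $\{t\ge4\}$. The function

$$\Psi_0(\rho)=\log\cos\big(\tfrac32(\rho-\tfrac\pi4)\big)$$

satisfies $\Psi_0''+\Psi_0'^2=-9/4$. Moreover, $0\le\Psi_0'\le4$ on $[0,\pi/4]$ and $\Psi_0'\ge1$ on $[0,1/4]$. Let

$$t_*=\min_Z\big(t+\Psi_0(\rho)-\Psi_0(0)\big)\ge4,$$

and let $\lambda_*,\tau_*$ be the values of $\lambda,\tau$ at $t_*$. Choose $y_*\in[5/4,7/4]$ with $B_3(y_*)e^{i\tau_*}=-4$. By uniform continuity there is $\ell\in(0,1/8)$, depending only on $n$, such that on both halves

$$\operatorname{Re}\big(B_3(y)e^{i\tau}\big)\le-3\quad\text{if }|y-y_*|\le2\ell\text{ and }|\tau-\tau_*|\le2\ell.\tag{4.13}$$

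Take a smooth function $\Psi$, symmetric about $\pi/4$, with $|\Psi'|\le4$ and

$$\Psi'=-\rho/\lambda_*\ \text{ on }[0,(y_*-\ell)\lambda_*],\qquad \Psi=\Psi_0\ \text{ on }[(y_*+\ell)\lambda_*,\pi/4].$$

Then $|\Psi-\Psi_0|\le16\lambda_*$. The function $F=t+\Psi(\rho)$ is smooth away from $o$ and attains its minimum over $Z$ at a point $x$. The argument is the same on both halves, so assume that the coordinates $(t,\rho)$ of $x$ have $\rho\le\pi/4$. Comparing the two minima gives

$$|t-t_*|\le4\rho+32\lambda_*.\tag{4.14}$$

We have $DF=1+o(1)$, $u_j=O(1)$ and $3/4\le\kappa\le2$. For $j=2,3$ we have $dF(e_j)=0$, and the warped product form of $g$ gives

$$H_j:=r^2\operatorname{Hess}F(e_j,e_j)=u_jDF+\kappa^2P_j\Psi'.\tag{4.15}$$

By (4.11) and the bound on $\partial_\rho\varphi_3$,

$$P_3\le-\tfrac14\delta\rho^{-1/2}\qquad\text{for }\lambda\le\rho\le1/4.\tag{4.16}$$

Hence we can fix $\rho_0\in(0,1/4)$, independent of $\eta$, such that $4K\rho_0<\log(5/4)$ and

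$$H_3<0\qquad\text{whenever }\lambda\le\rho\le\rho_0\text{ and }\Psi'\ge1.\tag{4.17}$$

We contradict Lemma 2.2 in each of four cases. All estimates are independent of $A$, because $\lambda_*\le\eta$.

*Case 1: $\rho\le(y_*-\ell)\lambda_*$.* Here $\rho P_2=1+o(1)$, so

$$H_2=O(1)-(1+o(1))\kappa^2/\lambda_*<0.$$

If $\rho=0$, the same bound holds for a limit of the vectors $e_2$.

*Case 2: $|\rho/\lambda_*-y_*|\le\ell$.* By (4.14), $\lambda/\lambda_*=1+o(1)$ and $\tau-\tau_*=O(\lambda_*^{1/4})$. Thus (4.13) and Lemma 4.1(i) give $u_3\le-2+o(1)$. If $\Psi'\le-\lambda^{3/4}$, then $P_2\Psi'\le-\frac13\lambda^{-1/4}$, and so $H_2<0$. Otherwise, since $P_3<0$ and $P_3=O(\lambda^{-1/2})$,

$$H_3\le-2+o(1)+O(\lambda^{1/4})<0.$$

*Case 3: $(y_*+\ell)\lambda_*\le\rho\le\rho_0$.* By (4.14) and the choice of $\rho_0$, we have $\lambda\le5\lambda_*/4\le\rho$. So (4.17) applies.

*Case 4: $\rho_0\le\rho\le\pi/4$.* Here $\Psi=\Psi_0$ and $\varphi_j=0$, while $a$, $\beta$, $D\beta$ and $DX_1$ are $o(1)$. The derivative $\partial_\rho X_1$ is nonnegative for $\rho\le1/4$ and is $O(\delta)$ otherwise. Therefore

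$$
\begin{aligned}
r^2\operatorname{Hess}F(e_0,e_0)&=D^2F-DF=-1+o(1),\\
r^2\operatorname{Hess}F(e_0,e_1)&=DEF-EF=-u\kappa\Psi'+o(1),\\
r^2\operatorname{Hess}F(e_1,e_1)&=E^2F+u_1DF\le\kappa^2\Psi''+u+O(\delta)+o(1).
\end{aligned}
$$

The vector $Y=-(EF)e_0+(DF)e_1$ satisfies $dF(Y)=0$. Since $u\le1$,

$$
\begin{aligned}
r^2\operatorname{Hess}F(Y,Y)&\le\kappa^2\big((2u-1)\Psi'^2+\Psi''\big)+u+O(\delta)+o(1)\\
&\le1-\tfrac94\kappa^2+O(\delta)+o(1)<0.
\end{aligned}
$$

This excludes the last case. $\square$

We can now state the main result.

**Theorem 4.1.** *For each $n\ge4$ and $\varepsilon>0$, there is a smooth complete metric on $\mathbb R^n$ with the following properties.*

(i) *The Ricci curvature is positive.*

(ii) *The exponential map at the origin $o$ is a $(1+\varepsilon)$-bi-Lipschitz diffeomorphism.*

(iii) *The only closed locally convex set containing $\mathbf B(o,1)$ is $\mathbb R^n$.*

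*In particular, the convex cover property fails and every convex function is constant.*

**Proof.** Apply Propositions 4.1–4.3 with a smaller value of $\varepsilon$, and rescale distances by $e^{-4}$. Properties (i) and (ii) are unaffected by scaling. The last assertion follows from Remark 2.1. $\square$

**Corollary 4.1.** *Let $1\le k\le n-1$.*

(i) *For $n\ge3$, all complete $n$-manifolds with a pole and $\mathrm{Ric}_k\ge0$ have the convex cover property if and only if $k=1$.*

(ii) *For $n\ge4$, all complete $n$-manifolds with $\mathrm{Ric}_k\ge0$ and a pole whose exponential map has Jacobian at least $1/e$ have the convex cover property if and only if $k\le n-2$.*

**Proof.** In (i), the case $k=1$ is the theorem that a complete manifold with $\sec\ge0$ is exhausted by compact totally convex sets ([4]; see [2, Proposition 4.5]). Theorem 3.2 excludes $k\ge2$. Assertion (ii) follows from Theorem 3.1, and from Theorem 4.1 with $(1+\varepsilon)^n\le e$. $\square$

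**Remark 4.1.** The examples limit [2, Proposition 4.5] and the truncation argument of [2, Theorem 4.4]. They do not exhibit an unsolvable coercive problem. Indeed, on a manifold with a pole, a continuous field $V$ with $\langle V,\nabla r\rangle>0$ on some sphere about the pole has a zero, by Brouwer's theorem in normal coordinates.

**Remark 4.2.** The construction of this section needs $p,m\ge1$, so it does not decide Corollary 4.1(ii) for $n=3$ and $k=2$. We do not claim that the constant $1/e$ is optimal.
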